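# Random Assignment Under Bi-Valued Utilities with Unacceptable Items: A Truthful, Fair and Efficient Rule for Integer Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under bi-valued utilities, the Hylland-Zeckhauser (HZ) rule is Pareto optimal, envy-free and strategyproof. We ask what remains possible when agents may also find items unacceptable and may stay unassigned. Utilities then lie in $\{0,1/K,1\}$, where the ratio $K>1$ is fixed and common to all agents. For every $K$, HZ becomes manipulable in some markets, however its ties are broken. We propose a different market rule that agrees with HZ under 1-0 utilities. It is Pareto optimal and envy-free, and it can be computed in polynomial time for each fixed rational $K$. When $K$ is an integer, it is strategyproof for any number of agents and items. This covers utilities on the scale 0, 1, 2. When $K$ is not an integer and the market is large enough, no rule has all three properties while also respecting Pigou-Dalton transfers between agents with 1-0 utilities. HZ, leximin, maximum Nash welfare and the new rule all respect such transfers.

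## 1 Introduction

Pareto optimality, envy-freeness and strategyproofness are the three basic requirements on a lottery that assigns items to agents. The pseudo-market of Hylland and Zeckhauser (1979), which we call the HZ rule, meets the first two. For unrestricted cardinal utilities and at least three agents, no rule meets all three (Zhou, 1990). The classical exception is the case of 1-0 utilities, where the egalitarian rule of Bogomolnaia and Moulin (2004) meets all of them.

Aziz and Brown (2020) show that under bi-valued utilities HZ coincides with the egalitarian rule, and is therefore group-strategyproof. In their model everyone is sure to get an item, so the lower of an agent's two values can be shifted to zero. They also show that the lower value matters once the unit-demand constraint is dropped: an agent can then manipulate the competitive equilibrium by overstating it.

There is a second way to make the lower value matter. We keep unit demand, but allow an agent to reject some items and to remain unassigned. A student may have preferred courses, courses she is willing to take, and courses that are of no use to her. Her utilities are bi-valued on the acceptable items, and no shift makes them binary. Can the three requirements still be met?

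Known results point to a negative answer. Katta and Sethuraman (2006) prove an impossibility for the stochastic-dominance versions of the axioms when ties are allowed. Without unit demand, Bu and Tao (2024) obtain a truthful, efficient and almost envy-free mechanism for two values, and rule one out for three. Computation also gets harder. Vazirani and Yannakakis (2020) compute HZ for two values and ask about $\{0,\frac12,1\}$. With four values the problem is PPAD-hard (Chen et al., 2022). For recent work on HZ, including irrational equilibria over $\{0,\frac12,1\}$, see Liu et al. (2026) and Panageas et al. (2026). For general utilities, finding any envy-free and Pareto optimal lottery is PPAD-hard, while Nash bargaining gives envy-freeness and truthfulness up to a factor of 2 (Tröbst and Vazirani, 2024). Manjunath and Westkamp (2021) do have a strategyproof mechanism for trichotomous preferences, but it concerns deterministic exchange of endowments.

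**Contributions.** We consider utilities in $\{0,1/K,1\}$ for a fixed common ratio $K>1$, and we allow agents to remain unassigned.

- We introduce the *single-item guarantee (SG)* rule. It is Pareto optimal and envy-free, and it agrees with HZ under 1-0 utilities (Theorem 1). For fixed rational $K$, it can be computed in polynomial time by a reduction to leximin (Theorem 2).
- Our main result is that the SG rule is strategyproof whenever $K$ is an integer (Theorem 3). We know of no earlier rule that meets all three requirements when agents can sort the items freely into three classes.
- Among rules that respect Pigou-Dalton transfers between 1-0 agents, the three requirements can be met in all markets *if and only if $K$ is an integer* (Theorem 4 and Corollary 1).
- No selection from HZ is strategyproof in all markets, for any $K$ (Theorem 5). Group-strategyproofness is incompatible with Pareto optimality, envy-freeness and the transfer condition, again for any $K$ (Theorem 6).

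## 2 Preliminaries

There are $n$ agents and $m$ items. Fix a real number $K>1$ and put $t=1/K$. A utility function $u_i$ is *$K$-ternary* if $u_{ij}\in\{0,t,1\}$ for every item $j$ and $u_{ij}=1$ for some $j$. The second condition is a normalization. Items of value $1$ are *high* for $i$, items of value $t$ are *low*, and both kinds are *acceptable*. An agent with no low items is *binary*. All true and reported utilities are $K$-ternary.

An *allocation* is a vector $y\in\mathbb R^m_{\ge0}$ whose size $|y|=\sum_j y_j$ is at most $1$. Its utility is $u_i(y)=\sum_j u_{ij}y_j$, and it *contains* $j$ if $y_j>0$. An *assignment* $x$ gives each agent $i$ an allocation $x_i$, with $\sum_i x_{ij}\le1$ for every $j$. Item $j$ is *sold out* if equality holds. By Birkhoff's theorem, every assignment is a lottery over partial matchings. Unlike Aziz and Brown, we do not require allocations to have size exactly $1$.

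The least amount of high items in an allocation of utility $v\in[0,1]$, for an agent who has low items, is
$$H(v)=\max\Big\{0,\frac{v-t}{1-t}\Big\}.$$

An assignment $x$ is *Pareto optimal (PO)* if no assignment is at least as good for all agents and better for one. It is *envy-free (EF)* if $u_i(x_i)\ge u_i(x_k)$ for all $i,k$. A rule maps utility profiles to assignments. It is *strategyproof* if no agent can raise her true utility by changing her own report.

Our negative results use one more condition. An assignment satisfies the *transfer principle* if $u_k(x_k)\ge u_i(x_i)$ whenever $i$ and $k$ are binary and $x_i$ contains an item that is high for both. If the principle fails, moving a little of that item from $i$ to $k$ is a Pigou-Dalton transfer. Leximin and maximum Nash welfare assignments therefore satisfy it.

## 3 Solution Concepts

For a price $s\ge0$, write $\bar s=\max\{s,1\}$. An agent who spends a unit budget on item $j$ alone obtains $1/\bar p_j$ of it. We call $u_{ij}/\bar p_j$ the *rate* of $j$ for $i$.

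An *HZ solution* is an assignment $x$ for which there are prices $p\ge 0$ with two properties. Every item of positive price is sold out, and each $x_i$ is a cheapest allocation among the utility-maximizing allocations of cost at most $1$. HZ solutions are PO and EF (Hylland and Zeckhauser, 1979). They also satisfy the transfer principle, because a binary agent's utility is her best rate, and every high item she holds attains that rate.

For the new rule, define the *guarantee* of agent $i$ as
$$g_i(p)=\max_j\; u_{ij}/\bar p_j .$$
Agent $i$ *demands* $y$ if $y$ is cheapest among the allocations that contain only acceptable items and give her utility exactly $g_i(p)$. An *SG equilibrium* is an assignment $x$ with prices $p\ge0$ such that each agent $i$ demands $x_i$ and every item of positive price is sold out. The *SG rule* returns the assignment of an SG equilibrium. Our results hold however it is selected.

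Thus each agent is made indifferent to her best choice from a common menu, although what she receives need not be on the menu. This view of fairness goes back to Pazner and Schmeidler (1978) and Thomson (1994).

**Example 1.** Let $K=2$, $u_1=(1,\frac12)$ and $u_2=(1,0)$. HZ divides the first item equally. The SG prices $(\frac32,0)$ give both agents the guarantee $\frac23$, and the assignment is
$$\begin{pmatrix}1/3&2/3\\ 2/3&0\end{pmatrix}.$$
Agent 1 would envy agent 2 if the rest of the second item were given to agent 2. So the rule does use the option of leaving an agent unassigned.

We now describe demand. For a given agent, $P$ and $Q$ denote the lowest prices of a high and of a low item, with $Q=\infty$ if she is binary. Her guarantee is $g=\max\{1/\bar P,\,t/\bar Q\}$. In an allocation she demands, $h$ and $l$ denote the amounts of high and low items, so that $h+tl=g$. If $t<g<1$, we call the low items in that allocation *fillers*.

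**Lemma 1.** *Suppose that agent $i$ demands $y$.*

*(a) The high items in $y$ cost $P$ and the low items cost $Q$. If $Q>tP$, then $l=0$. If $Q<tP$, then $h=H(g)$.*

*(b) Every non-filler in $y$ has rate $g$. Hence $\sum\bar p_jy_j\le1$, where the sum is over the non-fillers.*

*(c) Every item $j$ in $y$ satisfies $p_j\le u_{ij}/g$. Hence $p\cdot y\le1$, and fillers cost less than $1$.*

*Proof.* (a) The first claim follows from cost minimization, and the rest is trivial for a binary agent. Otherwise the cost is $KQg+(P-KQ)h$, and $h$ ranges over $[H(g),g]$.

(b) If $g>1/\bar P$, then $g=t/\bar Q\le t$ and $P>KQ$, so $h=H(g)=0$. Hence high items in $y$ have rate $g$. If $g=1$, then $l=0$. If $g\le t$ and $l>0$, then $P\ge K$ and $Q\le tP$. This gives $\bar Q\le tP$ and so $g=t/\bar Q$.

(c) For non-fillers this follows from (b). If there is a filler, then $P=1/g$, and $Q\le tP=t/g<1$ by (a). ∎

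## 4 Ternary Utilities: Relations of SG with HZ and Leximin

**Theorem 1.** *For every $K>1$, an SG equilibrium exists. Its assignment is PO and EF and satisfies the transfer principle. If all agents are binary, it is an HZ solution.*

*Proof.* *Existence.* The allocations of acceptable items with utility exactly $v$ form a nonempty polytope that varies continuously with $v\in[0,1]$. Since $g_i$ is continuous, Berge's theorem shows that demand is upper hemicontinuous, with nonempty compact convex values. Map $(y,p)$ to all pairs $(y',p')$ in which each $y'_i$ is demanded at $p$, and $p'$ maximizes $\sum_jp'_j(\sum_iy_{ij}-1)$ over $[0,n+1]^m$. Kakutani's theorem gives a fixed point. An overdemanded item would have price $n+1$ there, which is impossible because each agent spends at most $1$. An underdemanded item has price $0$.

*Pareto optimality.* Suppose that $y$ Pareto dominates $x$. We may assume that agents hold only acceptable items in $y$. Scaling $y_i$ down to utility $g_i$ shows that $p\cdot y_i\ge p\cdot x_i$. Now let $u_i(y_i)>g_i$, so that $g_i<1$ and $P>1$. If $p\cdot x_i>0$, the scaling gives a strict inequality. If $p\cdot x_i=0$, then $x_i$ consists of free low items and $g_i=t$. Then $y_i$ contains a high item, and the inequality is again strict. Summing over agents gives $\sum_ip\cdot y_i>\sum_jp_j$, which is impossible.

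*Envy-freeness.* We show that $u_i(x_k)\le g_i$. If no filler of $x_k$ is acceptable to $i$, this follows from $u_{ij}\le g_i\bar p_j$ and Lemma 1(b). Otherwise $g_i\ge t$, since fillers cost less than $1$. If some filler is high for $i$, then $g_i=1$. If no item of $x_k$ is high for $i$, then $u_i(x_k)\le t$. In the remaining case, $x_k$ contains an item that is high for both agents, so $g_i\ge g_k$. As no filler is high for $i$, we also have $u_i(x_k)\le u_k(x_k)=g_k$.

*Binary agents.* If $x_i$ contains an item $j$ that is high for both $i$ and $k$, then $g_i=1/\bar p_j\le g_k$. This gives the transfer principle. For a binary agent, $g_i$ is the largest affordable utility, which gives the last claim. ∎

The rule can be computed without finding prices. For $s\ge0$, let $\lceil s\rceil_K$ be the least of $1,K,K^2,\dots$ that is at least $s$. Let $R$ be the least integer with $K^R>n$. Let $F$ be the concave piecewise linear function on $[0,1]$ with $F(0)=0$, slope $K^{R+1}$ on $[0,K^{-R}]$, and slope $K^r$ on $[K^{-r},K^{1-r}]$ for $r=1,\dots,R$.

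> **Algorithm 1** (Reduction from SG to leximin)
>
> 1. Let $Y$ be the set of assignments $y$ that maximize $\sum_i\big(F(u_i(y_i))-|y_i|\big)$.
> 2. For each agent $i$, let $\lambda_i=\big\lceil 1/\min_{y\in Y}u_i(y_i)\big\rceil_K$.
> 3. Return $y\in Y$ for which the vector $(\lambda_iu_i(y_i))_i$ is leximin optimal.

**Theorem 2.** *Algorithm 1 returns the assignment of an SG equilibrium, and each agent has the same utility in all SG equilibria. For fixed rational $K>1$, the algorithm computes a rational assignment in polynomial time.*

*Proof.* Take any SG equilibrium $(x,p)$. Prices are at most $n$, so $g_i\ge1/n$. Put $q_j=\lceil p_j\rceil_K$ and $\mu_i=\lceil1/g_i\rceil_K$, so that $1\le\mu_ig_i<K$.

We have $\mu_iu_{ij}\le q_j$ for all $i,j$. Indeed, for acceptable $j$, the number $q_j/u_{ij}$ is a power of $K$ that is at least $1/g_i$. Call $j$ *tight* for $i$ if $\mu_iu_{ij}=q_j$. Every item in $x_i$ is tight. For a non-filler, $\mu_iu_{ij}$ is a power of $K$ that is at least $u_{ij}/g_i=\bar p_j$. For a filler, $\mu_i=K$ and $q_j=1$.

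*Steps 1 and 2.* The number $\mu_i$ is a supergradient of $F$ at $g_i$. So for every assignment $y$,
$$F(u_i(y_i))-F(g_i)\le\mu_i\big(u_i(y_i)-g_i\big)\le q\cdot(y_i-x_i).$$
Hence the objective value of $y$ exceeds that of $x$ by at most $\sum_j(q_j-1)\sum_i(y_{ij}-x_{ij})$. This is at most $0$, because items with $q_j>1$ are sold out in $x$. Therefore $x\in Y$, and both inequalities are equalities for every $y\in Y$.

The second equality says that $y_i$ contains only tight items. The first gives $u_i(y_i)\ge1/\mu_i$, because $F$ is steeper than $\mu_i$ to the left of $1/\mu_i$. Since $g_i<K/\mu_i$, we obtain $\lambda_i=\mu_i$.

*Claim.* Let $\tau\in[1,K)$ and $N_\tau=\{i:\mu_ig_i\le\tau\}$. If $y\in Y$ and $u_i(y_i)\ge g_i$ for all $i\in N_\tau$, then equality holds for all $i\in N_\tau$.

Give item $j$ the weight $w_j=q_j$ if $q_j\le\tau p_j$, and weight $0$ otherwise. Items of positive weight are sold out in $x$. They are held only by agents in $N_\tau$, because Lemma 1(c) gives $\mu_ig_i\le q_j/p_j$ when $x_{ij}>0$. So it suffices to show, for $i\in N_\tau$, that $w\cdot y_i\ge w\cdot x_i$, with strict inequality if $u_i(y_i)>g_i$.

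If all items that are tight for $i$ have positive weight, then $w\cdot y_i=\mu_iu_i(y_i)$ and $w\cdot x_i=\mu_ig_i$, and we are done. Otherwise let $j$ be tight and of weight $0$. Then $\tau p_j<q_j\le\mu_ig_i\bar p_j\le\tau\bar p_j$. Hence $q_j=1$ and $p_j<1/\tau$. Note that every item cheaper than $1/\tau$ has weight $0$.

- If $j$ is high, then $g_i=1$ and $w\cdot x_i=0$, and there is nothing to prove.
- If $j$ is low, then $\mu_i=K$ and $t\le g_i<1$. So $P\ge1/g_i\ge K/\tau$ and $Q<1/\tau\le tP$. Lemma 1(a) gives $w\cdot x_i\le KH(g_i)$. Tight high items cost more than $1$, so they have weight $K$. Thus $w\cdot y_i\ge KH(u_i(y_i))$, and $H$ is strictly increasing on $[t,1]$.

This proves the claim.

*Step 3.* Let $y$ be the output, and suppose that $u_i(y_i)\ne g_i$ for some agents. Let $\tau$ be the least value of $\mu_ig_i$ among them. By the claim, one of them has $\mu_iu_i(y_i)<\mu_ig_i=\tau$. Moving $y$ towards $x$ raises this coordinate, while every coordinate that falls stays at least $\tau$. This contradicts leximin optimality.

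So $u_i(y_i)=g_i$ for all $i$, whichever equilibrium we started from. Since $y_i$ contains only acceptable items, $p\cdot y_i\ge p\cdot x_i$. But $\sum_ip\cdot y_i\le\sum_jp_j=\sum_ip\cdot x_i$. Equality therefore holds throughout, and $(y,p)$ is an SG equilibrium.

Steps 1 and 2 are linear programs. Step 3 maximizes lexicographically the sums of the $k$ smallest coordinates for $k=1,\dots,n$, which is a lexicographic linear program of polynomial size (Ogryczak and Śliwiński, 2006). ∎

## 5 Strategyproofness

Throughout this section, $(x,p)$ is an SG equilibrium of the true profile, and $(x',p')$ is an SG equilibrium after a single agent $i$ changes her report. Primed quantities refer to the second equilibrium.

We look at the items whose prices fall and show that the other agents take more of them. Comparisons of this kind are standard for markets with gross substitutes, where the gain from manipulation is known to be bounded (Chen et al., 2016). Two further ingredients remove the gain entirely. One is a counting argument that uses the integrality of $K$. The other is that a manipulator's true rates on the non-fillers she receives differ by powers of $K$.

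**Lemma 2.** *Let $K$ be an integer. If $p'_j\le1<p_j$, then $x'_{ij}=0$.*

*Proof.* For each item $j$, let $v_j$ be the largest of $1,K,K^2,\dots$ that lies in $[p'_j,p_j)$, and let $v_j=0$ if there is none. We show that $v\cdot x'_i=0$.

Let $S$ be the set of agents $k\ne i$ with $v\cdot x_k>0$. Every agent spends at most $1$, so $v\cdot x_k<1$ for all $k$, including $i$. Items with $v_j>0$ are sold out in $x$. Hence $\sum_jv_j<|S|+1$. The left side is an integer, so $\sum_jv_j\le|S|$.

Let $k\in S$, and let $x_k$ contain an item $j$ with $v_j>0$. Put $\gamma=u_{kj}/v_j\in\{1,t,t^2,\dots\}$. Since $p_j>1$, item $j$ is not a filler, and
$$g_k=u_{kj}/p_j<\gamma\le u_{kj}/\bar p'_j\le g'_k .$$
Now take any item $o$ in $x'_k$. The number $u_{ko}/\gamma$ is a power of $K$. It is at least $1$, because $\gamma=1$ forces $g'_k=1$, and then $o$ is high. From $\bar p_o\ge u_{ko}/g_k$ we get $p_o>u_{ko}/\gamma$. From Lemma 1(c) we get $p'_o\le u_{ko}/\gamma$. Thus $v_o\ge u_{ko}/\gamma$, and so $v\cdot x'_k\ge g'_k/\gamma\ge1$.

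In $x'$, the agents of $S$ therefore hold weight at least $|S|\ge\sum_jv_j$. Nothing is left for $i$. ∎

The second lemma uses weights that depend on a parameter $\theta\in[1,K]$. Let $\phi(s)$ be the largest element of $\{0\}\cup\bigcup_{r\in\mathbb Z}[\theta K^r,K^{r+1}]$ that is at most $s$. The function $\phi$ is nondecreasing and satisfies $\phi(Ks)=K\phi(s)$ and $\phi(1)=1$. It equals $1$ on $[1,\theta)$ and is the identity on $[\theta,K]$. For $\theta=1$ it is the identity everywhere. Define
$$\omega(s,s')=\begin{cases}\phi(s)&\text{if }s\ge t\theta\text{ and }\phi(s')<\phi(s),\\0&\text{otherwise,}\end{cases}\qquad w^\theta_j=\omega(p_j,p'_j).$$

**Lemma 3.** *(a) For every $\theta\in[1,K]$, we have $w^\theta\cdot x'_i\le w^\theta\cdot x_i$.*

*(b) If $p_j>\bar p'_j$ for some item $j$, then $w^1\cdot x'_i\le2-p_j/\bar p'_j$.*

*Proof.* Fix an agent $k\ne i$, and let $P,Q,g,h,l$ and their primed versions refer to $k$. Put $a=\omega(P,P')$ and $b=\omega(Q,Q')$, with $b=0$ if $k$ is binary.

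The function $\omega$ is nondecreasing in its first argument and nonincreasing in its second. So high items in $x_k$ have weight at most $a$, and high items in $x'_k$ have weight at least $a$. The same holds for low items and $b$. Therefore
$$w^\theta\cdot(x'_k-x_k)\ \ge\ \Delta:=a(h'-h)+b(l'-l).$$
We prove three statements:

1. $\Delta\ge0$.
2. If $a>0$ and $h>0$, then $\Delta\ge a(g'-g)$.
3. If $b>0$, $l>0$ and $Q>1$, then $\Delta\ge Kb(g'-g)$.

We use the following observation, which holds because $h=H(g)$ and $h'\ge H(g')$.

(∗) If $Q<tP$ and $g'\ge g$, then $h'\ge h$. If also $h>0$, then $h'-h\ge g'-g$.

There is nothing to prove when $a=b=0$.

*Case $a>0$ and $b>0$.* Both $P$ and $Q$ fall, so $g'\ge g$. Using $h+tl=g$ and $h'+tl'=g'$,
$$\Delta=a(g'-g)+(b-ta)(l'-l)=Kb(g'-g)+(a-Kb)(h'-h).$$
If $b=ta$, all three statements follow. If $b>ta$, then $Q>tP$ and $l=0$, and we use the first expression. If $b<ta$, then $Q<tP$, and we apply (∗) to the second expression.

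*Case $a>0$ and $b=0$.* We may assume that $h>0$. Then $g=1/\bar P\le g'$, and we need $h'-h\ge g'-g$. If $Q<tP$, this is (∗). If $Q\ge tP$, it suffices to show that $l'=0$, which is clear if $k$ is binary. Otherwise there are two possibilities.

- If $P\ge\theta$, then $Q\ge t\theta$. So $b=0$ means that $\phi(Q')\ge\phi(Q)\ge t\phi(P)>t\phi(P')$. Hence $Q'>tP'$ and $l'=0$.
- If $P<\theta$, then $\phi(P')<\phi(P)\le1$. Hence $P'<1$, $g'=1$ and $l'=0$.

*Case $a=0$ and $b>0$.* We may assume that $l>0$. Then $t\theta\le Q\le tP$, so $P\ge\theta$, and $a=0$ means that $\phi(P')\ge\phi(P)$. It follows that $\phi(Q')<\phi(Q)\le t\phi(P')$. Hence $Q'<tP'$ and $h'=H(g')$.

- If $g'\le t$, then $l'=Kg'\ge1/\bar Q'\ge1/\bar Q\ge l$. Since $l\le Kg$, we also have $l'-l\ge K(g'-g)$.
- If $g'>t$, then $P'<K$. So $\theta\le P<K$ and $P=\phi(P)\le\phi(P')\le P'$. Thus $g'=1/\bar P'\le g$, and $l'=\frac{1-g'}{1-t}\ge\frac{1-g}{1-t}\ge l$. Here $Q\le tP<1$, so statement 3 does not apply.

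Items of positive weight are sold out in $x$. Hence the sum of $w^\theta\cdot(x'_k-x_k)$ over all agents, including $i$, is at most $0$. Together with statement 1, this gives (a).

For (b), take $\theta=1$. Item $j$ is sold out in $x$ and $x_{ij}\le1/p_j<1$, so some agent $k\ne i$ holds it. It is not a filler, so for this agent $g'-g\ge u_{kj}(1/\bar p'_j-1/p_j)$. If $j$ is high for $k$, then $a=p_j$, and if it is low, then $b=p_j$. Statement 2 or 3 gives $\Delta\ge p_j/\bar p'_j-1$. Since $w^1\cdot x_i\le p\cdot x_i\le1$, part (b) follows. ∎

**Theorem 3.** *If $K\ge2$ is an integer, the SG rule is strategyproof under $K$-ternary utilities, for any number of agents and items.*

*Proof.* Let $U=u_i(x_i)=g_i(p)$ and $y=x'_i$, and suppose that $u_i(y)>U$. In particular $U<1$. The words high, low and acceptable refer to the true utilities of $i$. The word filler and the guarantee $g'$ refer to her report.

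We first show that there cannot be a number $\alpha>U$ and a set $B$ of items such that, with $\beta=\sum_{j\in B}u_{ij}y_j$,

- (i) $p'_j<u_{ij}/U\le p_j$ for all $j\in B$;
- (ii) $u_{ij}/\bar p'_j=\alpha$ for some $j\in B$;
- (iii) $u_i(y)\le\beta+t(\alpha-\beta)$.

By (i), the items of $B$ are acceptable and have weight $w^1_j=p_j\ge u_{ij}/U$. The item in (ii) has $p_j/\bar p'_j\ge\alpha/U>1$. So Lemma 3(b) gives $\beta\le2U-\alpha$. Since $t\le\frac12$, condition (iii) yields
$$u_i(y)\le(1-t)(2U-\alpha)+t\alpha=U-(1-2t)(\alpha-U)\le U,$$
a contradiction.

*Case 1: $y$ contains no acceptable filler.* Let $\alpha$ be the largest true rate $u_{ij}/\bar p'_j$ of an item in $y$, and let $B$ be the set of items in $y$ that attain it. By Lemma 1(b), each acceptable item in $y$ has $\bar p'_j\in\{1/g',t/g'\}$. Its true rate is therefore $g'$ times a power of $K$. So the items of $y$ outside $B$ have true rate at most $t\alpha$.

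By Lemma 1(b) again, $\sum\bar p'_jy_j\le1$ over the acceptable items, and $B$ contributes $\beta/\alpha$ to this sum. This gives (iii), and also $\alpha\ge u_i(y)>U$. For $j\in B$ we have $\bar p_j\ge u_{ij}/U>u_{ij}/\alpha=\bar p'_j\ge1$, which gives (i). Condition (ii) is clear, so this case is impossible.

*Case 2: $y$ contains an acceptable filler.* Any filler $o$ has $p'_o<1$. By Lemma 2 it has $p_o\le1$, and so $u_{io}\le U<1$. Hence all acceptable fillers are low, and $U\ge t$.

Put $\theta=1/U\in(1,K]$ and $\alpha=g'$. The non-fillers in $y$ were reported high and cost $1/\alpha$. The fillers cost at most $t/\alpha$. No item in $y$ has a true value above its reported value, so $\alpha\ge u_i(y)>U$. Since $u_i(y)>t$, the allocation $y$ contains a high item. Every high item $j$ in $y$ satisfies
$$p'_j=1/\alpha<\theta\le p_j. \tag{1}$$

Suppose first that every low item costs at least $t\theta$ under $p$. Let $B$ consist of the high items and the acceptable fillers in $y$. Conditions (i) and (ii) follow from (1) and from $t/\alpha<t\theta$. The items of $B$ were reported correctly, so they account for $\beta$ of the reported utility $\alpha$. The other acceptable items in $y$ are low but were reported high, so their total amount is at most $\alpha-\beta$. This gives (iii), a contradiction.

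Suppose instead that some low item costs less than $t\theta$ under $p$. All high items cost at least $\theta$. By Lemma 1, $x_i$ then contains an amount $H(U)$ of high items, each of price $\theta$, and its low items cost less than $t\theta$. So $w^\theta\cdot x_i\le\theta H(U)$. By (1), each high item in $y$ has weight at least $\theta$. Therefore
$$w^\theta\cdot y\ge\theta H(u_i(y))>\theta H(U),$$
which contradicts Lemma 3(a). ∎

## 6 The Case of Non-Integer Ratios, and the Failure of HZ

Theorems 4 and 5 rest on one manipulation, in which an agent describes a high item as low.

A *test profile of size $M$* has a set $A$ of $M$ items and two further items $c$ and $e$. There are $M$ binary agents who accept exactly $A$. There are also agents 1 and 2, who accept only the items indicated below.

| | items of $A$ | $c$ | $e$ |
|---|---|---|---|
| agent 1 | $1$ | $1$ | $0$ |
| agent 1, misreport | $1$ | $t$ | $0$ |
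| agent 2 | $0$ | $t$ | $1$ |

There may be other agents and items, but no other agent accepts an item of $A\cup\{c\}$.

**Lemma 4.** *Let a rule be PO, EF and strategyproof and satisfy the transfer principle. Suppose that in a test profile of size $M$, agent 2 gets at least $\eta$ of $e$ after the misreport, where $M(1-t)\eta\ge1$. Then agent 2 gets at least $t$ of $e$ under truthful reports.*

*Proof.* Let $y_A$ and $y_c$ be the amounts of $A$ and of $c$ that agent 1 gets after the misreport. Suppose that $y_A+y_c<1$. By PO, every item of $A\cup\{c\}$ then goes entirely to agents who accept it, since otherwise agent 1 could be given more. Agent 2 has room for at most $1-\eta$ of $c$, so $y_c\ge\eta$. One of the $M$ binary agents holds at least $1-1/M$ of $A$, so EF gives $y_A+ty_c\ge1-1/M$. Therefore
$$y_A+y_c\ge1-1/M+(1-t)\eta\ge1,$$
a contradiction.

The misreport thus gives agent 1 true utility $1$. By strategyproofness, so does the truthful report. If she held any part of $A$ under truthful reports, one of the $M$ binary agents would have utility below $1$, against the transfer principle. So she holds all of $c$. Agent 2 does not envy her, and hence holds at least $t$ of $e$. ∎

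**Theorem 4.** *Let $K>1$ be a non-integer. For all sufficiently large $n$ and $m$, no rule for $K$-ternary utilities is PO, EF and strategyproof and satisfies the transfer principle.*

*Proof.* Let $\kappa=\lfloor K\rfloor$, so that $\kappa t<1<(\kappa+1)t$. Put $\eta=(1-\kappa t)/(\kappa+1)>0$, and take a test profile with $M(1-t)\eta\ge1$. Add $\kappa$ binary agents who accept only $e$. To reach larger $n$ and $m$, add new items, and agents who accept only new items.

Suppose that such a rule exists, and let agent 2 get $\varepsilon$ of $e$ after the misreport. Her utility is at most $\varepsilon+t$. By PO, the rest of $e$ goes to the $\kappa$ added agents. So EF gives $\varepsilon+t\ge(1-\varepsilon)/\kappa$, that is, $\varepsilon\ge\eta$.

By Lemma 4, agent 2 gets at least $t$ of $e$ under truthful reports. By EF, so does each of the $\kappa$ added agents. The total exceeds the supply of $e$. ∎

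Theorems 1, 3 and 4 give the following dichotomy.

**Corollary 1.** *Fix $K>1$. There is a rule for $K$-ternary utilities, defined for all $n$ and $m$, that is PO, EF and strategyproof and satisfies the transfer principle if and only if $K$ is an integer.*

Integrality of the ratio between two values also matters for the complexity of maximizing Nash welfare with indivisible goods (Akrami et al., 2022). Here it decides whether a rule exists at all.

HZ fails even for integer $K$. An HZ agent can spend part of her budget on cheap low items, which creates the same fractional demand for $e$ as a non-integer ratio.

**Theorem 5.** *For every $K>1$, there are $n$ and $m$ for which no rule that always returns an HZ solution is strategyproof under $K$-ternary utilities.*

*Proof.* HZ solutions are PO and EF and satisfy the transfer principle. By Theorem 4, we may assume that $K$ is an integer. Add the following to a test profile:

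- a set $B$ of two items and a set $D$ of three items;
- $K-1$ binary agents who accept only $e$;
- an agent 3 for whom $e$ is high and $B$ is low;
- six agents for whom $D$ is high and $B$ is low.

HZ allocations are cheapest for their utility. So nobody pays for an unacceptable item, and an agent with $Q>tP$ holds no low item. An agent with $Q<tP$ who holds a high item holds a full unit of acceptable items.

Consider HZ prices, with or without the misreport. The items of $D$ have a common price $d$ and those of $B$ a common price $b$, because a dearer copy would be unsold. Let $\pi$ be the price of $e$. Both $d$ and $\pi$ exceed $1$, since otherwise these items would be overdemanded.

We claim that $b=td$. If $b>td$, only agent 3 buys from $B$, so $B$ is not sold out. If $b<td$, any of the six agents who holds part of $D$ has a full unit of $B\cup D$, and hence utility above $t$. The six have equal utilities, so each of them holds part of $D$ and has a full unit. This is impossible with five items.

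The six agents buy all of $D$ and at least one unit of $B$. Hence $d\le d^*:=6/(3+t)<2$, and so $t<b\le td^*<1$.

Let agent 2 get $\varepsilon$ of $e$ after the misreport, and put $z=t+\varepsilon$. She can afford utility $1/\pi$, so $1/\pi\le z$. If $\varepsilon$ is small enough that $z<1/d^*$, then $b<t\pi$. In that case agent 3 either holds none of $e$, or holds at least $1-z$ of $B$. Either way, she holds at most $z(1-t(1-z))$ of $e$. Each of the $K-1$ binary agents holds at most $z$ of $e$. Since $e$ is sold out,
$$1\le\varepsilon+z\big(K-t(1-z)\big).$$
As $\varepsilon\to0$, the right side tends to $1-t^2(1-t)<1$. Hence $\varepsilon\ge\eta$ for some $\eta>0$ that depends only on $K$.

Choose $M$ with $M(1-t)\eta\ge1$, and suppose that the rule is strategyproof. By Lemma 4 and EF, agent 2 and the $K-1$ binary agents each get at least $t$ of $e$ under truthful reports. Agent 3 then gets none of $e$, and her utility is at most $t$. But $b<1$, so she can afford a full unit made up of $B$ and a little of $e$. This has utility above $t$, a contradiction. ∎

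Finally, the group-strategyproofness that HZ has under bi-valued utilities cannot be kept alongside our other conditions.

**Theorem 6.** *For every $K>1$, there are $n$ and $m$ with the following property. Under any PO and EF rule for $K$-ternary utilities that satisfies the transfer principle, two agents can misreport at some profile so that both strictly gain.*

*Proof.* Let $A$ be a set of $M>4/(1-t)$ items, and let $c$ be one more item. Take $M$ binary agents who accept $A$, and two binary agents who accept $A\cup\{c\}$. By EF, the last two have equal utility. It is below $1$, since otherwise one of them would hold part of $A$, against the transfer principle.

Now let both report $c$ as low. One of the other agents holds at least $1-2/M$ of $A$. By EF, each of the two has reported utility at least $1-2/M$, and so holds at most $2/(M(1-t))<\frac12$ of $c$. Part of $c$ is therefore held by neither. By PO, each holds a full unit of $A\cup\{c\}$, which has true utility $1$. ∎

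## 7 Conclusions

Adding unacceptable items to bi-valued utilities makes HZ manipulable. If the ratio of the two positive values is a common integer and agents may remain unassigned, the SG rule restores strategyproofness. It also keeps Pareto optimality, envy-freeness and polynomial-time computation. Under the transfer principle, no other ratio allows this in all markets.

Two questions remain open. We do not know whether Theorem 4 holds without the transfer principle. We also do not know whether the three requirements can be met when every agent must receive an item, even one she values at zero. Example 1 shows that simply handing out the leftover items can create envy.
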